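# Exact Decentralized Optimization with Stale Broadcasts: The Critical Mean Age Is One Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how stale the broadcast values in the event-triggered linearized augmented Lagrangian method (LALM) may become when the agents cannot transmit at every iteration. The answer depends on the mean *age* of each agent, that is, the mean number of iterations since it last had access to the channel. If every mean age is below one and the dual stepsize is small enough, the unmodified method converges on every convex composite problem, with ergodic rate $O(1/t)$. The schedules may differ between agents and may be chosen adversarially. If a single agent has mean age above one, there is a problem on which the iterates are unbounded for all small dual stepsizes. Thus period two is safe, while period three can fail and period four can diverge for every choice of stepsizes. Under random access the critical probability is $1/2$. We also determine, up to absolute constants, how fast the admissible stepsize shrinks near the critical age. Multiplying the penalty by $\alpha$ moves the critical age to exactly $\alpha$.

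## I. Introduction

In decentralized optimization, agents minimize a sum of private functions by exchanging estimates with their neighbors. Primal-dual methods such as PG-EXTRA [2] and the LALM [3] reach an exact minimizer with constant stepsizes, because a dual variable accumulates the disagreement between neighbors. The same variable also accumulates the errors caused by outdated estimates.

Event-triggered methods control these errors by thresholds [1], [4]–[6]. In particular, Liu, Li and Shi [1] prove an $O(1/t)$ rate for an event-triggered LALM on convex composite problems. Their thresholds are summable and are enforced at every iteration, so the channel must always be available.

Asynchronous methods tolerate outdated values by changing the iteration or strengthening the assumptions. Wu et al. [7] observe that PG-EXTRA can diverge without synchronization. They restore convergence with edge variables, a relaxation step and random activation. Latafat and Patrinos [8] allow arbitrary bounded delays under strong convexity. Zhang and Jaillet [9] allow each dual block its own fixed period, using new extrapolation and proximal terms.

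It is also known that damping or extrapolation can offset a lag. In sampled-data control, a zero-order hold injects energy that damping must remove [10]. In online learning, Hsieh et al. [11] scale the extrapolation step with the largest delay. Closest to our work, Fujimoto, Abe and Ariu [12] consider matrix games with a common constant delay. They prove convergence when the optimistic weight equals the delay plus one, and divergence in an example when the weight is too small. These results do not give a stability boundary for nonsmooth problems with irregular, agent-dependent staleness.

Our starting point is a baseline experiment in [1, Sec. V-A]. There the LALM converges when agents broadcast every second iteration, and diverges when they broadcast every fourth. The theory in [1] covers neither case. *This suggests two questions. 1) Is the divergence a matter of tuning, or is there an amount of staleness that no stepsize can repair? 2) If there is, which statistic of the schedule decides convergence, and what is its critical value?*

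We answer both questions.

1) The deciding statistic is the largest of the agents' mean ages, and its critical value is one. Below it we prove convergence of the iterates and an $O(1/t)$ rate, without strong convexity, relaxation or randomization. To our knowledge, this is the first such guarantee for the unmodified iteration.

2) Above the critical value, one stale agent can destroy convergence on any graph.

3) For mean age $a$ close to one and a large burst allowance $C$, the largest safe normalized dual stepsize is of order $(1-a)^2/C^2$.

*Notation.* We write $\|x\|_P^2=\langle x,Px\rangle$ for $P\succeq0$, $P^\dagger$ for the pseudoinverse, and $\overline\lambda(P)$ for the largest eigenvalue. An interval $I$ is a finite set of consecutive nonnegative integers. An $n\times n$ matrix acts blockwise on stacked vectors in $\mathbb R^{nm}$.

## II. Problem Statement and Preliminaries

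### A. Problem statement

A network of $n\ge2$ agents solves
$$\min_{\theta\in\mathbb R^m}\ \sum_{i=1}^n F_i(\theta),\qquad F_i=f_i+g_i .$$
The graph is undirected, with Laplacian $\mathcal L$ and neighbor sets $\mathcal N_i$.

### B. Primal-dual formulation

Put $F(x)=\sum_iF_i(x_i)$. We call $(x^*,z^*)$ a KKT pair if
$$\mathcal Lx^*=0,\qquad z^*\in\operatorname{range}\mathcal L,\qquad -z^*\in\partial F(x^*).$$
On a connected graph, all blocks of $x^*$ then equal one minimizer.

**Assumption 1.** The graph is connected and a KKT pair exists. Each $g_i$ is proper, closed and convex. Each $f_i$ is convex with an $l_i$-Lipschitz gradient.

## III. Algorithm Development

### A. Event-triggered LALM with restricted channel access

Agent $i$ may transmit only at times in a set $\mathcal T_i\ni0$, called its *slots*. Fix $H=\operatorname{diag}(\eta_1,\dots,\eta_n)\succ0$, a dual stepsize $\beta>0$, a penalty ratio $\alpha>0$ and thresholds $E_{i,k}\ge0$.

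**Algorithm 1.** Start from $\tilde x_0=x_0\in\operatorname{dom}F$ and $z_0=0$. For $k=0,1,\dots$:

1. Set $u_k=z_k+\alpha\beta\mathcal L\tilde x_k$.
2. Set $x_{i,k+1}=\operatorname{prox}_{g_i/\eta_i}\big(x_{i,k}-\eta_i^{-1}(\nabla f_i(x_{i,k})+u_{i,k})\big)$.
3. If $k+1\in\mathcal T_i$ and $\|x_{i,k+1}-\tilde x_{i,k}\|>E_{i,k+1}$, broadcast $\tilde x_{i,k+1}=x_{i,k+1}$. Otherwise keep $\tilde x_{i,k+1}=\tilde x_{i,k}$.
4. Set $z_{k+1}=z_k+\beta\mathcal L\tilde x_{k+1}$.

In the spirit of [14], define the *age* of agent $i$ and its iterate at the last slot by
$$\tau_{i,k}=k-\max\{j\in\mathcal T_i:j\le k\},\qquad y_{i,k}=x_{i,k-\tau_{i,k}} .$$
Step 3 gives
$$\|\tilde x_{i,k}-y_{i,k}\|\le E_{i,k-\tau_{i,k}}.\tag{1}$$
Slots of period $p$ produce the ages $0,1,\dots,p-1$, whose mean is $(p-1)/2$.

**Assumption 2.** The thresholds are deterministic and $\sum_kE_{i,k}<\infty$ for each $i$. They may all be zero.

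**Assumption 3.** One of the following holds.

**(R)** The slots are *$(a,C)$-regular*, where $a,C\ge0$. This means
$$\sum_{k\in I}\tau_{i,k}\le a|I|+C\quad\text{for every agent } i \text{ and interval } I .$$
In this case put $\Gamma=C+a(a+C)$.

**(P)** The slots are adapted to a filtration $(\mathcal F_k)$, and $\Pr(k+1\in\mathcal T_i\mid\mathcal F_k)\ge q>0$ for all $i,k$. In this case put $\rho=1-q$, $a=\rho/q$ and $\Gamma=\sqrt\rho/(1-\sqrt\rho)^2$.

In both cases $a$ bounds the mean age. Condition (R) is a rate-and-burst constraint of the kind used for network traffic [15]. It concerns only the realized slots, which may therefore depend on the iterates in any way. Under (R), all statements below are pathwise and expectations should be omitted.

### B. Connection with existing methods

For $\alpha=1$ and $\mathcal T_i=\mathbb N$, Algorithm 1 is the method of [1]. Other values of $\alpha$ separate the penalty from the dual stepsize, as in [3].

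Without staleness and with $f_i=0$, the iteration is the Chambolle–Pock method [16] with extrapolation parameter $\alpha$. Upadhyaya [13] recently proved convergence of that method for $0<\alpha\le1/2$. Our analysis, like his, is a Lyapunov argument.

## IV. Main Results

The normalized dual stepsize is
$$\omega^2=\beta\,\overline\lambda(H^{-1/2}\mathcal LH^{-1/2}).$$

### A. Convergence below the critical age

**Theorem 1.** *Let Assumptions 1–3 hold, let $\eta_i\ge l_i$ for all $i$, and suppose that $a<\alpha$ and*
$$\omega<\frac{\alpha-a}{(1+2\alpha)(4\Gamma+\alpha+2)}.\tag{2}$$
*Then $(x_k,z_k)$ converges to a KKT pair, almost surely in case (P). For any KKT pair $(x^*,z^*)$, the average $\hat y_t=\frac1t\sum_{k<t}y_k$ satisfies*
$$\mathbb E\|\hat y_t\|_{\mathcal L}\le\frac{5\sqrt{R/\beta}}{t},\qquad 
\mathbb E|F(\hat y_t)-F(x^*)|\le\frac{R+5\sqrt{R/\beta}\,\|z^*\|_{\mathcal L^\dagger}}{t},$$
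*where the constant $R$ is given in (11).*

*Proof.* See Appendix A. ∎

*1) Why the mean age appears.* A value of age $\tau$ injects about $\tau$ times the squared step length into the primal-dual energy. The penalty removes $\alpha$ times the squared disagreement. Summation by parts shows that, to leading order, the accumulated squared steps are at most the accumulated squared disagreement. The difficulty is that an adversary can place large ages where the steps are long. We control this by showing that a proximal gradient iteration can speed up only as fast as its input changes.

*2) Summable thresholds can be dispensed with.* Take $\alpha=1$ and any triggering rule, for instance one with constant thresholds. Force a broadcast whenever an agent was silent at the previous iteration. Regard the resulting broadcast times as slots, and apply Theorem 1 with zero thresholds. These slots are $(\frac12,\frac12)$-regular, so the method converges exactly for $\omega<1/42$.

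*3) Delays.* In case (R), the proof uses only (1), regularity and $0\le\tau_{i,k}\le k$. It therefore also covers time-varying delays, provided that agent $i$ and its neighbors use the same copy $\tilde x_{i,k}$.

### B. Failure at and above the critical age

**Theorem 2.** *Fix a connected graph, $H$, $\alpha$ and an agent $i$. There are an initial point and a problem satisfying Assumption 1, with $m=2$, all $l_j=0$ and a unique minimizer, for which the following hold whatever the slots of the other agents are.*

*(a) Let $\mathcal T_i=p\mathbb N$, with arbitrary $\beta>0$ and arbitrary thresholds. If $p>2\alpha+1$, then $x_{i,k}$ is unbounded. If $p=2\alpha+1$, then $x_{i,k}$ does not converge.*

*(b) Suppose that $\sum_{k\in I}\tau_{i,k}\ge a|I|-C$ for all intervals $I$, where $a>\alpha$. Then there is $\beta_0>0$ such that $x_{i,k}$ is unbounded for all $\beta\le\beta_0$ and all thresholds.*

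*(c) Suppose that each $k\ge1$ belongs to $\mathcal T_i$ independently with probability $q>0$, that $(1-q)/q>\alpha$, and that the thresholds are zero. Then $x_{i,k}$ is almost surely unbounded for all sufficiently small $\beta$.*

*Proof.* See Appendix B. ∎

*1) The boundary is exact.* Let $\alpha=1$ and $C\ge1$. Slots of period three are $(1,1)$-regular. Theorems 1 and 2(a) therefore give the following equivalence.

> *Some $\beta>0$ makes the method of [1] converge for all $(a,C)$-regular slots, on all problems satisfying Assumptions 1 and 2 with $l_i\le\eta_i$, if and only if $a<1$.*

*2) Periodic patterns.* Suppose each agent repeats its own pattern of slots, with mean age $a_i$. Its ages then satisfy both the upper bound in (R) and the lower bound in Theorem 2(b), with $a=a_i$ and some $C$. For all small $\beta$, the method converges on every such problem if $\max_ia_i<\alpha$, and diverges on some problem if $\max_ia_i>\alpha$.

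*3) Nonsmoothness is not the cause.* Suppose all agents share a period $p>2\alpha+1$ and the thresholds are zero. For any $\beta$ and $H$, divergence then also occurs on a strongly convex quadratic problem (Remark 1 in Appendix B).

### C. The stepsize near the critical age

Let $\alpha=1$ and $a=1-\delta$ with $0<\delta\le1$. In case (R) we have $\Gamma\le2C+1$, so (2) holds whenever
$$\omega\le\frac{\delta}{24(C+1)}.\tag{3}$$
The next theorem shows that this has the right order in both $\delta$ and $C$.

**Theorem 3.** *There are absolute constants $\omega_0,C_0>0$ with the following property. Let $\alpha=1$, $0\le\delta\le1/240$, $C\ge C_0$ and*
$$60\,\delta/C\le\omega\le\omega_0 .$$
*On every connected graph and for every $H$, there are $(1-\delta,C)$-regular slots, common to all agents, and an initial point for which Algorithm 1 with $F_i\equiv0$ and zero thresholds has unbounded iterates.*

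*Proof.* See Appendix C. ∎

The slots in the proof use only gaps of length two, three and four. They produce a resonance by placing the long gaps where the iterates move fastest.

## V. Case Studies

The following cases are exact consequences of the theorems; no simulation is involved. We take $\alpha=1$ unless stated otherwise.

### A. Case I: Periodic access

Each row of the table lists the gaps between slots in one cycle. The area factor is the determinant of the cycle map in Appendix B, where $b$ is proportional to $\beta$ and every slot is used.

| Gaps | Fraction of slots | Mean age | Area factor | Worst case for small $\beta$ |
|---|---|---|---|---|
| 2 | 1/2 | 1/2 | $1-b$ | converges |
| 4, 1, 1, 1 | 4/7 | 6/7 | $(1+2b)(1-b)^3$ | converges |
| 3, 3, 2 | 3/8 | 7/8 | $1-b$ | converges |
| 3 | 1/3 | 1 | $1$ | does not converge |
| 5, 1, 1, 1 | 1/2 | 5/4 | $(1+5b)(1-b)^3$ | unbounded |
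| 4 | 1/4 | 3/2 | $1+2b$ | unbounded |

Neither the longest gap nor the fraction of slots determines the outcome.

The patterns $(3,\dots,3,2)$ are safe, and their fraction of slots tends to $1/3$. Conversely, by the Cauchy–Schwarz inequality, a pattern with fraction $r$ has mean age at least $(1/r-1)/2$, with equality only for equal gaps. So every pattern with $r\le1/3$ fails for small $\beta$. One third is the exact limit for periodic rationing of the channel.

### B. Case II: Random access

Let each agent obtain the channel independently with probability $q$ at each iteration. For small $\beta$, the method converges if $q>1/2$, and can diverge almost surely if $q<1/2$. For any $q>0$, choosing $\alpha>(1-q)/q$ and imposing (2) restores convergence at no cost in messages.

## VI. Conclusion

The LALM tolerates stale broadcasts as long as every agent's mean age stays below the ratio of the penalty to the dual stepsize. This ratio is one in [1]. The contrast between periods two and four observed there thus reflects a structural boundary of the method.

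Two limitations remain. First, the numerical constant in (2) is conservative, and it does not cover the hand-tuned parameters of the experiment in [1]. Second, we do not classify every individual schedule whose mean age equals $\alpha$.

## Appendix A: Proof of Theorem 1

Multiply $x_i$, $\tilde x_i$ and $E_{i,k}$ by $\sqrt{\eta_i}$, divide $z_i$ and $u_i$ by $\sqrt{\eta_i}$, and rescale the arguments of $f_i$ and $g_i$ accordingly. We keep the same symbols. Now $\eta_i=1$, each $\nabla f_i$ is 1-Lipschitz, and $\beta\mathcal L$ is replaced by $B=\beta H^{-1/2}\mathcal LH^{-1/2}$, of norm $\omega^2$. With $z_{-1}=-B\tilde x_0$, we have for $k\ge0$
$$z_k=z_{k-1}+B\tilde x_k,\qquad u_k=z_k+\alpha B\tilde x_k .$$
We use $\|Bx\|\le\omega\|x\|_B$, and $\|z\|\le\omega\|z\|_{B^\dagger}$ for $z\in\operatorname{range}B$.

For each agent define
$$\ell_{i,k}=F_i+\langle u_{i,k},\cdot\rangle,\qquad v_{i,k}=x_{i,k+1}-x_{i,k},\qquad \Delta_{i,k}=u_{i,k+1}-u_{i,k},$$
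$$d_{i,k}=\ell_{i,k}(x_{i,k})-\ell_{i,k}(x_{i,k+1}),\qquad w_{i,k}=v_{i,k}-\nabla f_i(x_{i,k+1})+\nabla f_i(x_{i,k}).$$

**Lemma 1.** *For each agent, with its index suppressed, we have $-w_k\in\partial\ell_k(x_{k+1})$ and $\|v_k\|^2\le2d_k$. Moreover,*
$$d_{k+1}-2\sqrt{d_{k+1}}\,\|\Delta_k\|\le\|w_k\|^2\le d_k,\tag{4}$$
*and for every $x$,*
$$\ell_k(x_{k+1})-\ell_k(x)\le\tfrac12\|x_k-x\|^2-\tfrac12\|x_{k+1}-x\|^2-\tfrac12\|w_k\|^2.\tag{5}$$

*Proof.* Step 2 gives $s_{k+1}:=-v_k-\nabla f(x_k)-u_k\in\partial g(x_{k+1})$, which is the first claim.

Put $r=v_k-w_k$. A convex function with 1-Lipschitz gradient satisfies
$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac12\|\nabla f(x')-\nabla f(x)\|^2$$
[17, Thm. 2.1.5]. Hence $\|r\|^2\le\langle r,v_k\rangle$, which implies $\|w_k\|\le\|v_k\|$. It also follows that
$$f(x_{k+1})-f(x_k)-\langle\nabla f(x_k),v_k\rangle\le\langle r,v_k\rangle-\tfrac12\|r\|^2=\tfrac12\|v_k\|^2-\tfrac12\|w_k\|^2 .$$
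Adding the subgradient inequalities for $f$ at $x_k$ and for $g$ at $x_{k+1}$ gives
$$\ell_k(x_{k+1})-\ell_k(x)\le-\langle v_k,x_{k+1}-x\rangle+\tfrac12\|v_k\|^2-\tfrac12\|w_k\|^2,$$
which is (5). Taking $x=x_k$ yields $2d_k\ge\|v_k\|^2+\|w_k\|^2$. This proves $\|v_k\|^2\le2d_k$ and $\|w_k\|^2\le d_k$.

Next, $s_{k+2}-s_{k+1}=w_k-\Delta_k-v_{k+1}$, so monotonicity of $\partial g$ gives $\|v_{k+1}\|\le\|w_k-\Delta_k\|$. Since $\Delta_k-w_k\in\partial\ell_{k+1}(x_{k+1})$,
$$d_{k+1}\le\langle w_k-\Delta_k,v_{k+1}\rangle\le\|w_k-\Delta_k\|^2 .$$
Thus $\sqrt{d_{k+1}}\le\|w_k\|+\|\Delta_k\|$. Multiply by $2\sqrt{d_{k+1}}$ and use $2\sqrt{d_{k+1}}\|w_k\|\le d_{k+1}+\|w_k\|^2$ to obtain the left inequality in (4). ∎

From now on, vectors without an agent index are stacked, and $d_k$ and $\ell_k$ are summed over the agents. Put $\varepsilon_k=\tilde x_k-y_k$ and
$$P_k=\sum_i\sum_{j=k-\tau_{i,k}}^{k-1}d_{i,j},\qquad Q_k=\sum_i\sum_{j=k-\tau_{i,k}}^{k-1}\|u_{i,k}-u_{i,j}\|\,\|v_{i,j}\| .$$
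For a horizon $t\ge1$, let
$$S^2=\mathbb E\sum_{k<t}d_k,\qquad X^2=\mathbb E\sum_{k<t}\|\tilde x_k\|_B^2,\qquad U^2=\mathbb E\sum_{k<t-1}\|\Delta_k\|^2 .$$
These are finite, because there are finitely many slot histories up to time $t$. Since $\Delta_k=(1+\alpha)B\tilde x_{k+1}-\alpha B\tilde x_k$,
$$U\le(1+2\alpha)\,\omega X.\tag{6}$$
Finally, let $\bar E$ be $\sum_{i,k}E_{i,k}$ multiplied by $1+a+C$ in case (R), and by $(1-\sqrt\rho)^{-1}$ in case (P).

**Lemma 2.** *Under Assumptions 1–3:*

*(i) $\mathbb E\sum_{k<t}P_k\le aS^2+\Gamma(d_0+2SU)$;*

*(ii) $\mathbb E\sum_{k<t}Q_k\le\sqrt2\,\Gamma SU$;*

*(iii) $\mathbb E\sum_{k<t}\|x_k-y_k\|^2\le2\Gamma S^2$;*

*(iv) $\sum_k(\mathbb E\|\varepsilon_k\|^2)^{1/2}\le\bar E$.*

*Proof. Case (R).* Every age is at most $T=\lfloor a+C\rfloor$, and any $T$ consecutive ages of an agent sum to at most $aT+C\le\Gamma$. We argue for one agent. The claims then follow by summing over agents and applying the Cauchy–Schwarz inequality.

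(i) Let $m_j$ count the $k<t$ with $k-\tau_k\le j<k$. The sum to be bounded is $\sum_{j<t}m_jd_j$.

Consider an interval $I=\{j_1,\dots,j_2\}$. Only $k\in(j_1,j_2+T]$ contribute to $\sum_{j\in I}m_j$, and each contributes at most $\tau_k$. Hence
$$\sum_{j\in I}m_j\le a|I|+\Gamma .$$
For $\lambda>0$, split $\{j<t:d_j>\lambda\}$ into maximal intervals, and let $N(\lambda)$ be their number. Apply the last bound to each interval and integrate over $\lambda$:
$$\sum_{j<t}m_jd_j\le a\sum_{j<t}d_j+\Gamma\int_0^\infty N(\lambda)\,d\lambda .$$
An interval starts at $j+1$ exactly when $d_j\le\lambda<d_{j+1}$. So the integral equals $d_0+\sum_{j<t-1}(d_{j+1}-d_j)_+$. By (4), this is at most $d_0+2\sum_{j<t-1}\sqrt{d_{j+1}}\|\Delta_j\|$.

(ii) The sum is at most $\sum\|\Delta_r\|\|v_j\|$, taken over triples with $k-\tau_k\le j\le r<k<t$. A fixed $j$ occurs in at most $\sum_{j<k\le j+T}\tau_k\le\Gamma$ triples, and the same holds for a fixed $r$. Apply the Cauchy–Schwarz inequality over the triples and use $\|v_j\|^2\le2d_j$.

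(iii) We have $\|x_k-y_k\|^2\le\tau_k\sum_{j=k-\tau_k}^{k-1}\|v_j\|^2$. After summation over $k$, each $j$ has total weight at most $\Gamma$.

(iv) By (1), each $E_{i,j}$ is charged at most $T+1$ times.

*Case (P).* Let $\chi_{i,k,s}$ be the indicator of $\tau_{i,k}\ge s$. For $0\le s\le k$ we have $\mathbb E[\chi_{i,k,s}\mid\mathcal F_{k-s}]\le\rho^s$. Also, $d_{i,k-s}$ and $v_{i,k-s}$ are $\mathcal F_{k-s}$-measurable. Consequently
$$\mathbb E\sum_{k<t}P_k\le\sum_{s\ge1}\rho^sS^2=aS^2,\qquad 
\mathbb E\sum_i\sum_{s\le k<t}\chi_{i,k,s}\|v_{i,k-s}\|^2\le2\rho^sS^2 .$$
The first bound gives (i).

Since $\mathbb E\sum_{s\le k<t}\|u_k-u_{k-s}\|^2\le s^2U^2$, the terms of lag $s$ in (ii) total at most $\sqrt2\,s\rho^{s/2}SU$. Now use $\sum_ss\rho^{s/2}=\Gamma$.

For (iii), write $x_{i,k}-y_{i,k}=\sum_{s\ge1}\chi_{i,k,s}v_{i,k-s}$. Minkowski's inequality gives the bound $2S^2(\sum_{s\ge1}\rho^{s/2})^2\le2\Gamma S^2$.

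For (iv), (1) gives $(\mathbb E\|\varepsilon_{i,k}\|^2)^{1/2}\le\sum_{s=0}^k\rho^{s/2}E_{i,k-s}$. Sum over $i$ and $k$. ∎

Fix a KKT pair and define
$$G(x)=F(x)-F(x^*)+\langle z^*,x\rangle\ge0,\qquad V_k=\tfrac12\|x_k-x^*\|^2+\tfrac12\|z_{k-1}-z^*\|_{B^\dagger}^2 .$$

**Lemma 3.** *For every $k\ge0$,*
$$V_{k+1}-V_k+G(y_k)+(\alpha+\tfrac12)\|\tilde x_k\|_B^2\le d_k-\tfrac12\|w_k\|^2+P_k+Q_k+\langle u_k-z^*,\varepsilon_k\rangle.\tag{7}$$
*For every $t\ge1$,*
$$S^2\le X^2+G(x_0)+\omega(V_0+\mathbb EV_t)+\sqrt2\,\omega(\sqrt\Gamma+\alpha)SX-\mathbb E\sum_{k<t}\langle B\tilde x_k,\varepsilon_k\rangle.\tag{8}$$

*Proof.* The dual update gives
$$\tfrac12\|z_k-z^*\|_{B^\dagger}^2-\tfrac12\|z_{k-1}-z^*\|_{B^\dagger}^2=\langle u_k-z^*,\tilde x_k\rangle-(\alpha+\tfrac12)\|\tilde x_k\|_B^2 .$$
Since $u_k\perp x^*$, we have $\ell_k(y_k)-\ell_k(x^*)=G(y_k)+\langle u_k-z^*,y_k\rangle$.

For each agent,
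$$\ell_{i,k}(x_{i,j})-\ell_{i,k}(x_{i,j+1})=d_{i,j}-\langle u_{i,k}-u_{i,j},v_{i,j}\rangle .$$
Telescoping from $j=k-\tau_{i,k}$ to $j=k$ gives $\ell_k(y_k)-\ell_k(x_{k+1})\le P_k+Q_k+d_k$. Combining these relations with (5) at $x=x^*$ proves (7).

For (8), put $h_k=\langle z_{k-1}-z^*,x_k-x^*\rangle$. Then $|h_k|\le\omega V_k$ and
$$h_{k+1}-h_k=\langle z_k-z^*,v_k\rangle+\langle B\tilde x_k,x_k\rangle .$$
Also $d_k=G(x_k)-G(x_{k+1})-\langle u_k-z^*,v_k\rangle$. Therefore
$$\sum_{k<t}d_k=G(x_0)-G(x_t)+h_0-h_t+\sum_{k<t}\langle B\tilde x_k,\;\tilde x_k-\varepsilon_k+(x_k-y_k)-\alpha v_k\rangle .$$
Take expectations, and use $G\ge0$, Lemma 2(iii) and $\|v_k\|^2\le2d_k$. ∎

*Proof of Theorem 1.* Write
$$\delta=\alpha-a,\qquad \nu=\tfrac12(1+a+\alpha),\qquad K=(1+2\alpha)(4\Gamma+\alpha+2).$$
Condition (2) says $K\omega<\delta$. It implies $\nu\omega\le(1+\alpha)\omega<\frac12$.

*Step 1: a uniform bound.* By (4), $\mathbb E\sum_{k<t}\|w_k\|^2\ge S^2-d_0-2SU$. Summing (7) and using Lemma 2 gives
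$$\begin{aligned}\mathbb EV_t+\mathbb E\sum_{k<t}G(y_k)+(\alpha+\tfrac12)X^2\le{}&V_0+(\Gamma+\tfrac12)d_0+(a+\tfrac12)S^2\\&+\big(1+(2+\sqrt2)\Gamma\big)SU+\mathbb E\sum_{k<t}\langle u_k-z^*,\varepsilon_k\rangle .\end{aligned}\tag{9}$$
Add $\nu$ times (8). Both $S^2$ and $X^2$ then appear on the left with coefficient $\delta/2$.

By (6), the coefficient of $\omega SX$ on the right is at most
$$(1+2\alpha)\big(1+(2+\sqrt2)\Gamma\big)+\sqrt2\,\nu(\sqrt\Gamma+\alpha)\le K .$$
Here we used $\nu\le\alpha+\frac12$ and $\sqrt\Gamma\le(1+\Gamma)/2$.

The vector paired with $\varepsilon_k$ is
$$u_k-z^*-\nu B\tilde x_k=\tfrac{1+\delta}2(z_k-z^*)+\tfrac{1-\delta}2(z_{k-1}-z^*).$$
Put $W_t=\max_{k\le t}\mathbb EV_k$. For $k<t$, the root mean square of this vector is at most $(1+\alpha)\omega\sqrt{2W_t}\le\sqrt{W_t/2}$. By Lemma 2(iv), the terms involving $\varepsilon_k$ total at most $\bar E\sqrt{W_t/2}\le\bar E^2/2+W_t/4$.

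We obtain
$$\tfrac12\mathbb EV_t+\mathbb E\sum_{k<t}G(y_k)+\frac{\delta-K\omega}2(S^2+X^2)\le\frac R2+\frac{W_t}4,\tag{10}$$
where
$$R=3V_0+2\nu G(x_0)+(2\Gamma+1)d_0+\bar E^2.\tag{11}$$
Inequality (10) holds for every $t\ge1$, $W_t$ is nondecreasing, and $V_0\le R$. Hence $W_t/2\le R/2+W_t/4$, that is, $W_t\le2R$. The left side of (10) is therefore at most $R$.

*Step 2: rates.* Convexity gives $\mathbb EG(\hat y_t)\le R/t$. Since $B\sum_{k<t}\tilde x_k=z_{t-1}-z_{-1}$,
$$t\,\mathbb E\|\hat y_t\|_B\le\mathbb E\sqrt{2V_t}+\sqrt{2V_0}+\omega\bar E\le5\sqrt R .$$
Moreover,
$$|F(\hat y_t)-F(x^*)|\le G(\hat y_t)+\|z^*\|_{B^\dagger}\|\hat y_t\|_B .$$
In the original variables these two norms are $\beta^{-1/2}\|z^*\|_{\mathcal L^\dagger}$ and $\beta^{1/2}\|\hat y_t\|_{\mathcal L}$. This gives the stated rates.

*Step 3: convergence.* By Step 1, (6) and Lemma 2, the sequences
$$d_k,\quad\|\tilde x_k\|_B^2,\quad P_k,\quad Q_k,\quad\|x_k-y_k\|^2,\quad\|\varepsilon_k\|$$
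are almost surely summable. None of them depends on the KKT pair. Fix an outcome on which all are summable.

For any KKT pair, $\|u_k-z^*\|$ is at most a constant times $1+V_k+V_{k+1}$. So (7) gives
$$(1-e_k)V_{k+1}\le(1+e_k)V_k+e_k'$$
with nonnegative summable sequences $e_k$ and $e'_k$. Hence $V_k$ converges for every KKT pair. In particular, $(x_k,z_{k-1})$ is bounded.

We also have $Bx_k\to0$, $w_k\to0$, $u_k-z_k\to0$ and $-w_{k-1}-u_{k-1}\in\partial F(x_k)$. Since the graph of $\partial F$ is closed, every cluster point of $(x_k,z_{k-1})$ is a KKT pair. For such a pair, $V_k$ tends to zero along a subsequence, and therefore along the whole sequence. ∎

## Appendix B: Proof of Theorem 2

Let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb R^2$. Take $F_i(\theta)=\eta_i\langle\mathbf e_2,\theta\rangle$ and $x_{i,0}=\mathbf e_1$. For $j\ne i$, let $F_j$ be the indicator function of $\{0\}$, and let $x_{j,0}=0$. The unique minimizer is $0$. A KKT multiplier has $z_i^*=-\eta_i\mathbf e_2$, the opposite vector at one other agent, and zero elsewhere.

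The other agents remain at $0$. Put
$$b=\beta|\mathcal N_i|/\eta_i,\qquad \zeta_k=\mathbf e_2+z_{i,k-1}/\eta_i,\qquad z_{-1}=-\beta\mathcal L\tilde x_0 .$$
Dropping the index $i$, the algorithm becomes
$$x_{k+1}=x_k-\zeta_k-(1+\alpha)b\tilde x_k,\qquad\zeta_{k+1}=\zeta_k+b\tilde x_k.\tag{12}$$
If $\tilde x_k=x_k$ is held during iterations $k,\dots,k+p-1$, then
$$\begin{pmatrix}x_{k+p}\\\zeta_{k+p}\end{pmatrix}=\begin{pmatrix}1-bp\big(\frac{p+1}2+\alpha\big)&-p\\ bp&1\end{pmatrix}\begin{pmatrix}x_k\\\zeta_k\end{pmatrix}.\tag{13}$$
The determinant of this matrix is $1+b\gamma(p)$, where
$$\gamma(p)=p\Big(\frac{p-1}2-\alpha\Big)=\sum_{s=0}^{p-1}(s-\alpha)\ \ge\ -\gamma_0,\qquad\gamma_0=\frac{(2\alpha+1)^2}8 .$$

Let $p_1,p_2,\dots$ be the gaps between broadcasts. Initially $\det[x_0,\zeta_0]=1$. At the broadcast time $k=p_1+\dots+p_N$, (12) and (13) give
$$-\det[x_k,x_{k+1}]=\det[x_k,\zeta_k]=\prod_{j=1}^N\big(1+b\gamma(p_j)\big).\tag{14}$$
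All factors are positive in each case below. If there is a last broadcast, at time $k$, then $x_k\neq0$ by (14), and $x_{k+p}$ grows quadratically in $p$ by (13). We may therefore assume that there are infinitely many broadcasts. The iterates are unbounded if the product in (14) tends to infinity. They cannot converge unless it tends to zero.

(a) Each $p_j$ is a multiple of $p$, so $\gamma(p_j)\ge\gamma(p)$. We have $\gamma(p)>0$ if $p>2\alpha+1$, and $\gamma(p)=0$ if $p=2\alpha+1$. Both claims follow.

(b) Choose an integer $J$ with $(a-\alpha)J\ge C+1$. The time since the last broadcast is at least the age. Hence the values $\gamma(p_j)$ of any $J$ consecutive gaps sum to at least $1$.

Put $M=1+J\gamma_0$ and $\gamma_j'=\min\{\gamma(p_j),M\}$. Then $|\gamma'_j|\le M$. Any $J$ consecutive values $\gamma_j'$ still sum to at least $1$, because either none is truncated or one equals $M$.

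Let $b\le1/(2JM^2)$. Since $\log(1+s)\ge s-s^2$ for $s\ge-\frac12$, each block of $J$ gaps increases the logarithm of (14) by at least $b-Jb^2M^2\ge b/2$.

(c) With zero thresholds, $\tilde x_k=x_k$ at every slot, so (14) holds for the gaps between slots. These are independent and geometric, with
$$\mathbb E\gamma(p_j)=\frac1q\Big(\frac{1-q}q-\alpha\Big)>0,\qquad \mathbb E\gamma(p_j)^2<\infty .$$
For small $b$, we get $\mathbb E\log(1+b\gamma(p_j))\ge b\,\mathbb E\gamma(p_j)-b^2\,\mathbb E\gamma(p_j)^2>0$. The strong law of large numbers completes the proof. ∎

**Remark 1.** Choose $\phi\ne0$ with $\beta\mathcal L\phi=\omega^2H\phi$. Then $\sum_j\eta_j\phi_j=0$. Suppose all agents share their slots and use zero thresholds. Take
$$F_j(\theta)=\eta_j\big(\phi_j\langle\mathbf e_2,\theta\rangle+\tfrac\mu2\|\theta\|^2\big),\qquad x_{j,0}=\phi_j\mathbf e_1 .$$
By induction, $x_{j,k}=\phi_jx_k$, where $x_k$ obeys (12) with $b=\omega^2$ and an extra term $-\mu x_k$ in the first equation. For a period $p>2\alpha+1$, the determinant of the period map exceeds one at $\mu=0$. By continuity it exceeds one for small $\mu>0$, and the iterates are again unbounded.

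## Appendix C: Proof of Theorem 3

Take $m=1$, $F_j\equiv0$ and $x_{j,0}=\phi_j$, with $\phi$ as in Remark 1. Then $x_{j,k}=\phi_jx_k$ and $z_{j,k-1}=\eta_j\phi_j\zeta_k$. The scalars $x_k,\zeta_k$ obey (12) with $\alpha=1$, $b=\omega^2$, $x_0=1$ and $\zeta_0=-\omega^2$.

*Step 1: the effect of one gap.* At each slot write $(x,\zeta/\omega)=r(\cos\varphi,\sin\varphi)$. By (13), a gap of length $p$ multiplies this vector by
$$\begin{pmatrix}1-\omega^2p(p+3)/2&-p\omega\\p\omega&1\end{pmatrix}.$$
For $p\in\{2,3,4\}$ and small $\omega$, direct expansion gives, with absolute implied constants,
$$\varphi^+=\varphi+p\omega+O(\omega^2),$$
$$\log(r^+)^2-\log r^2=\omega^2\big(p(p-3)\sin^2\varphi-3p\cos2\varphi\big)+O(\omega^3).$$
Hence $\Lambda=\log r^2+\frac32\omega\sin2\varphi$ satisfies
$$\Lambda^+-\Lambda=\omega^2p(p-3)\sin^2\varphi+O(\omega^3).\tag{15}$$
Take $\omega_0$ small enough that $\frac34p\omega\le\varphi^+-\varphi\le\frac54p\omega$.

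*Step 2: the slots.* Let $N\ge1$ be an integer with $N\omega\le1/24$. Initially $\varphi=-\arctan\omega$, and one gap of length three brings $\varphi$ into $[0,4\omega]$. For $l=0,1,\dots$, cycle $l$ starts with $\varphi\in[l\pi,l\pi+4\omega]$ and consists of:

1. $3N$ gaps of length two;
2. gaps of length three until $\varphi\ge l\pi+\pi/2$;
3. $N$ gaps of length four;
4. gaps of length three until $\varphi\ge(l+1)\pi$.

A cycle lasts at most $(\pi+4\omega)/(\frac34\omega)\le5/\omega$ iterations.

*Step 3: growth.* During stage 1, $\varphi$ is within $12N\omega\le\frac12$ of $l\pi$, so $\sin^2\varphi\le\frac14$. During stage 3, $\varphi$ is within $\frac12$ of $l\pi+\pi/2$, so $\sin^2\varphi\ge\frac34$. By (15), each cycle increases $\Lambda$ by at least
$$\omega^2\big(3N-\tfrac32N-c_1\big),$$
where the absolute constant $c_1\ge1$ accounts for the remainder terms. If $N\ge c_1$, then $r\to\infty$. At slots we have $\zeta_k=(1-2\omega^2)x_k-x_{k+1}$, so $x_k$ is unbounded.

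*Step 4: regularity.* Suppose also that $N\ge5\delta/\omega$. Gaps of length two, three and four contribute $-1$, $0$ and $2$ to $\sum(\tau_k-1)$. So over a complete cycle,
$$\sum(\tau_k-1+\delta)\le-N+5\delta/\omega\le0 .$$
On a subinterval of one cycle, complete gaps contribute at most $2N$. The at most two incomplete gaps contribute at most $3$ each, and the terms $\delta$ contribute at most $N$. The resulting bound $3N+6$ also holds for the initial gap.

Any interval consists of complete cycles and at most two such pieces. The slots are therefore $(1-\delta,6N+12)$-regular.

*Step 5: the parameters.* Choose $N=\lceil\max\{c_1,5\delta/\omega\}\rceil$, $\omega_0\le1/(48(c_1+1))$ and $C_0=\max\{12c_1+36,\ 1/(4\omega_0)\}$. Then the range of $\omega$ in the theorem is nonempty, and
$$N\omega\le(c_1+1)\omega+5\delta\le\tfrac1{24},\qquad 6N+12\le6c_1+18+30\delta/\omega\le C .$$
All requirements of Steps 2–4 are met. ∎
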